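# The Size of Smallest Characteristic Sets for Unions of Regular Patterns with and without Adjacent Variables

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A finite subset $S$ of a regular pattern language $L(p)$ is a *characteristic set* if every union of at most $k$ regular pattern languages that contains $S$ also contains $L(p)$. The known characteristic sets are exponentially large in the number $m$ of variables of $p$. We ask how many strings are really needed. We prove that exponentially many are needed in the worst case, even for $k=1$, over every finite alphabet with at least three letters. We also determine the exact base $\rho$ of the exponential: $O(|p|\rho^m)$ strings always suffice, and some patterns of length $O(m)$ require $\rho^m$. We obtain $\rho$ in closed form for unions of regular patterns and for unions of regular patterns without adjacent variables, throughout the ranges of alphabet sizes in which these classes have compactness. For one pattern over three letters, $\rho=7/3$. Over $2k-1$ letters, forbidding adjacent variables lowers $\rho$ from $2k+3+o(1)$ to $4+o(1)$.

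**key words:** *regular pattern language, characteristic set, non-adjacent variables, compactness, fractional covering*

## 1. Introduction

A pattern is a string of letters and variables. It is *regular* if no variable is repeated. A regular pattern is *NAV* if it has no adjacent variables. For example, $axbyc$ is NAV and $axyc$ is not. The language $L(p)$ is obtained by replacing the variables of $p$ with non-empty strings over an alphabet $\Sigma$, and $L(Q)=\bigcup_{q\in Q}L(q)$. Let $\mathcal{RP}^k$ and $\mathit{NAV}\mathcal{RP}^k$ be the classes of sets of at most $k$ regular and at most $k$ NAV patterns, respectively. Put $s=\sharp\Sigma$.

Let $S_n(p)$ consist of the strings obtained from $p$ by substituting strings of length at most $n$. Sato, Mukouchi and Zheng [1] showed that $S_1(p)$ is a characteristic set within $\mathcal{RP}^k$ if $s\ge 2k+1$. They stated the same for $S_2(p)$ if $s\ge 2k-1$ and $k\ge3$. Taketa et al. [2] repaired the proof of the second statement, and showed that $s\ge k+2$ suffices within $\mathit{NAV}\mathcal{RP}^k$. In these ranges the classes have *compactness*: $L(p)\subseteq L(Q)$ implies $L(p)\subseteq L(q)$ for some $q\in Q$.

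These results bound the length of the test strings. Their number can be $s^m$ or $(s+s^2)^m$ when $p$ has $m$ variables. Over an infinite alphabet, in contrast, containment can be tested on one string, by substituting a letter that does not occur in $Q$. So it is natural to ask how small a characteristic set, which must serve all $Q$ at once, can be over a finite alphabet.

We show that the worst-case answer is $\rho^m$ up to a factor linear in $|p|$, with $\rho$ as in Table 1. The lower bounds allow test strings of any length. For $k\ge2$, the table covers exactly the alphabet sizes for which the classes have compactness [1], [2].

**Table 1** The growth rate $\rho$ of smallest characteristic sets, where $t=s-k$.

| Class | Alphabet size | $\rho$ |
|---|---|---|
| $\mathcal{RP}^k$ | $s\ge\max\{2k,3\}$ | $\dfrac{1}{s-2k+2}\left(s+\dfrac{2s(s-1)}{t^2-t+k}\right)$ |
| $\mathcal{RP}^k$ | $s=2k-1\ge5$ | $s+\dfrac1{t^2}\left(s(s-1)+\dfrac1{s-3}\right)$ |
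| $\mathit{NAV}\mathcal{RP}^k$ | $s\ge k+2$ | $\dfrac{s^2}{t^2}+\dfrac{k\min\{k,t+1\}}{t^2(t^2-1)}$ |

For $(k,s)=(1,3),(2,4),(3,5)$, the rates are $7/3,\ 5,\ 81/8$ for $\mathcal{RP}^k$, and $7/3,\ 13/3,\ 7$ for $\mathit{NAV}\mathcal{RP}^k$. The second term in the last row comes from an exceptional two-letter substitution, exhibited in Proposition 4 of [2]. A key step is to show that the constants around a variable admit at most one such exception.

The closest earlier works are [1] and [2], which build on Mukouchi [3] and Arimura et al. [4]. We take from [2] the view of two-letter substitutions as edges of a bipartite graph. Holte et al. [5] and Mousawi and Zilles [6] obtained samples of linear size for classes of relational patterns. Their samples are tell-tales in the sense of Angluin [7], or distinguish two languages through the sample of at least one of them. They need not certify containment, so they do not conflict with our lower bounds. We know of no earlier superpolynomial lower bound for the characteristic sets of [1], [2]. That covering numbers of products grow at the rate of a fractional covering number is a principle due to McEliece and Posner [8]. Our work is to realize such a product by patterns and to solve the resulting covering problems. The proofs do not depend on the results of [1] or [2].

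Sect. 2 gives definitions and lemmas on words. Sect. 3 reduces the question to a weighting problem for a single variable. Sects. 4 and 5 solve that problem for $\mathcal{RP}^k$ and $\mathit{NAV}\mathcal{RP}^k$.

## 2. Preliminaries

### 2.1 Definitions and Notation

Throughout, $k\ge1$, $s=\sharp\Sigma$ is finite, and $t=s-k\ge2$. We write $f[i]$ for the $i$-th symbol of $f$ and $f[i..j]$ for the factor from position $i$ to position $j$. The empty string is $\varepsilon$. The *type* of a non-empty string is the pair of its first and last letters. A *weighting* is a non-negative function with finite support.

We write $p\preceq q$ if $p$ is obtained from $q$ by replacing variables with non-empty patterns. This implies $L(p)\subseteq L(q)$. For a regular pattern
$$p=v_0x_1v_1\cdots x_mv_m\qquad(v_i\in\Sigma^*)$$
and $\mathbf w=(w_1,\dots,w_m)\in(\Sigma^+)^m$, put $p(\mathbf w)=v_0w_1v_1\cdots w_mv_m$. The symbol $\mathcal Q$ stands for $\mathcal{RP}^k$ or $\mathit{NAV}\mathcal{RP}^k$.

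**Definition 1:** A non-empty finite set $S\subseteq L(p)$ is a *characteristic set* of $p$ within $\mathcal Q$ if $S\subseteq L(Q)$ implies $L(p)\subseteq L(Q)$ for every $Q\in\mathcal Q$.

For a finite set of patterns, one takes the union of characteristic sets of its members. We therefore consider a single $p$.

**Definition 2:** The class $\mathcal Q$ has *growth rate* $\rho$ if the following hold.

- (U) Every regular pattern $p$ with $m\ge1$ variables has a characteristic set within $\mathcal Q$ of size at most $\lceil 4k|p|\ln(s+1)\,\rho^m\rceil$.
- (L) There is $V\in\Sigma^+$ such that, for every $m\ge1$, every characteristic set of the NAV pattern $Vx_1V\cdots x_mV$ within $\mathcal Q$ has size at least $\rho^m$.

The patterns in (L) have length $O(m)$, so at most one number satisfies both conditions.

### 2.2 Guards and Bridges

**Definition 3:** A *context* is a pair $(u,v)\in\Sigma^*\times\Sigma^*$, and a *guard* is a string $f\in\Sigma^*$. Let $w\in\Sigma^+$.

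- A non-empty guard $f$ *catches* $w$ if some occurrence of $f$ in $uwv$ shares a position with the displayed factor $w$.
- The empty guard *catches* $w$ if $|w|\ge2$.
- The string $w$ *escapes* a tuple of guards if none of them catches it.

Every $k$-tuple of guards is *admissible* for $\mathcal{RP}^k$. A $k$-tuple is admissible for $\mathit{NAV}\mathcal{RP}^k$ if its guards are non-empty.

A *bridge* is a guard $bza$, with $a,b\in\Sigma$, such that $bz$ is a suffix of $u$ and $za$ is a prefix of $v$. It catches every string that begins with $a$ or ends with $b$. This is the configuration of Lemma 13 of [1].

**Lemma 1:** In any context, for every non-empty guard $f$ there is a letter or a bridge that catches every string caught by $f$.

**Proof.** Let $n=|f|$. Let $I\le n$ be largest such that $f[1..I-1]$ is a suffix of $u$. Let $J\ge1$ be least such that $f[J+1..n]$ is a prefix of $v$. If an occurrence of $f$ meets $w$ exactly in $f[i..j]$, then $i\le I$ and $j\ge J$.

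If $I\le J$, then $i\le I\le j$, so the letter $f[I]$ catches $w$. If $J<I$, then $f[J..I]$ is a bridge. It catches $w$ because $[i,j]$ meets $[J,I]$. □

The lower bounds will use the following context, which adapts the nested words of Example 1 of [1].

**Example 1:** Fix distinct letters $\alpha,\beta$. List $\Sigma\times\Sigma$ as $(a_j,b_j)$, $1\le j\le s^2$, with $(a_1,b_1)=(\beta,\alpha)$. Put
$$z_1=\varepsilon,\qquad z_{j+1}=z_ja_jb_jz_j,\qquad u=v=z_{s^2+1}.$$
Each $z_{j+1}$ is a suffix of $u$ and a prefix of $v$. Hence every pair $(a_j,b_j)$ has a bridge $b_jz_ja_j$. The bridge of $(\beta,\alpha)$ is $\alpha\beta$.

For $t$-subsets $R,C$ of $\Sigma$, define a tuple $G(R,C)$ as follows. Take every letter outside $R\cup C$. Match $C\setminus R$ bijectively with $R\setminus C$, matching $\beta$ with $\alpha$ if $\beta\in C\setminus R$ and $\alpha\in R\setminus C$. Take the bridge of each matched pair $(a,b)\in(C\setminus R)\times(R\setminus C)$. This gives $s-t=k$ non-empty guards. If $w$ escapes $G(R,C)$, then:

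- (G1) the type of $w$ lies in $R\times C$;
- (G2) all letters of $w$ lie in $R\cup C$;
- (G3) if $\alpha\in R\setminus C$ and $\beta\in C\setminus R$, then $w$ has no factor $\alpha\beta$.

### 2.3 Word Equations for Bridges

**Lemma 2:** Suppose that a bridge $bza$ catches a string $w$ with $|w|\le2$ that neither begins with $a$ nor ends with $b$. Then $a\ne b$, $w=ba$, and $z$ is a palindrome over $\{a,b\}$. We call such a bridge *exceptional*. A context has at most one exceptional bridge.

**Proof.** Put $f=bza$ and $n=|f|$. The occurrence of $f$ covers all of $w$. Otherwise it would end at the first letter of $w$ or begin at the last.

Suppose that $|w|=1$. Then $w=f[j]$ with $1<j<n$. Compare the suffixes $f[1..j-1]$ and $f[1..n-1]$ of $u$, and the prefixes $f[j+1..n]$ and $f[2..n]$ of $v$. We obtain
$$f[2..n-1]=f[j+1..n-1]\,f[1..j-1].$$
So deleting $f[1]$ or $f[j]$ from $f[1..n-1]$ leaves the same multiset of letters. Hence $w=b$, a contradiction.

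Thus $w=f[j..j+1]$ with $1\le j<n$. The same comparisons give $f[i]=f[i+j-n]$ for $n-j<i<n$, and $f[i]=f[i+j]$ for $2\le i\le n-j$. With indices modulo $n$, this says that
$$f[i]=f[i+j]\qquad(i\not\equiv0,1).\tag{1}$$

Let $d\ge1$ be least with $dj\equiv0$ or $1$. By (1), $f$ is constant on $j,2j,\dots,dj$. Since $f[j]\ne a=f[0]$, we have $dj\equiv1$ and $f[j]=b\ne a$. Therefore $d<n$, and $j,2j,\dots,nj$ lists all residues. By (1) again, $f$ equals $a$ on $(d+1)j,\dots,nj$. In particular $f[j+1]=a$, so $w=ba$.

The positions of $b$ inside $z$ are $j,\dots,(d-1)j$. This set is invariant under the reflection $i\mapsto n+1-i\equiv dj-i$. Hence $z$ is a palindrome over $\{a,b\}$.

Finally, a bridge is determined by its length. Suppose that $bza$ and $b'z'a'$ are exceptional and $|z|<|z'|$. Then $z'$ begins with $za$ and ends with $bz$. Since $z$ and $z'$ are palindromes, $z'$ also ends with $az$. This contradicts $a\neq b$. □

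The description obtained from (1) is the classical description of a Christoffel word by a rotation, and the palindrome property is classical for such words [9]. The constant block of $q$ in Proposition 4 of [2] is an instance.

**Lemma 3:** For every context $(u,v)$, there are distinct letters $\alpha,\beta$ and strings $d_c$ $(c\in\Sigma\setminus\{\alpha,\beta\})$, of type $(\alpha,\beta)$ and length at most $|v|+3$, with the following property. For any $k$ non-empty guards, there are $t$-subsets $R,C$ of $\Sigma$ such that:

- (i) every string $w\ne\alpha\beta$ with $|w|\le2$ and type in $R\times C$ escapes;
- (ii) if $(\alpha,\beta)\in R\times C$, then $\alpha\beta$ escapes unless $\beta\notin R$ and $\alpha\notin C$;
- (iii) if $(\alpha,\beta)\in R\times C$ and $c\in R\cup C$, then $d_c$ escapes.

**Proof.** By Lemma 1, we may assume that each guard is a bridge $bza$ or a letter. For a letter, let both $a$ and $b$ denote that letter. Choose $R$ to avoid all the $a$'s, and $C$ to avoid all the $b$'s.

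If the context has no exceptional bridge, take any $\alpha\ne\beta$ and put $d_c=\alpha\beta$. Lemma 2 then gives (i)–(iii).

Otherwise, let $\alpha z_0\beta$ be the exceptional bridge, and put $d_c=\alpha c^{|v|+1}\beta$. Lemma 2 gives (i) and (ii). For (iii), the letter guards lie outside $R\cup C$, so they do not catch $d_c$.

Suppose that one of the bridges $bza$ catches $d_c$. Its length is at most $|v|+1$, so the occurrence misses an end of $d_c$. By left-right symmetry, assume that it misses the last letter. Since $a\ne\alpha$, it ends in the run of $c$'s.

Now $u$ ends with $\alpha z_0$, so the last letter of $bz$ lies in $\{\alpha,\beta\}$. The occurrence therefore ends at the first $c$. Then $bz$ is a suffix of both $u$ and $u\alpha$, which forces $bz\in\alpha^+$. So $v$ begins with $zc\in\alpha^*c$. This is impossible, because $v$ begins with $z_0\beta\in\{\alpha,\beta\}^*\beta$. □

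## 3. Reduction to a Single Variable

We show that a pattern $q$ with $p\not\preceq q$ behaves like a choice of one guard for each variable of $p$. The first direction uses leftmost matching, which goes back to Shinohara [10].

**Lemma 4:** Let $p=v_0x_1v_1\cdots x_mv_m$ with $m\ge1$, and let $q$ be a regular pattern with $p\not\preceq q$. There are guards $f_1,\dots,f_m$, all non-empty if $q$ is NAV, with the following property. Whenever $p(\mathbf w)\in L(q)$, some $f_i$ catches $w_i$ in the context
$$(v_0w_1v_1\cdots w_{i-1}v_{i-1},\ v_i).\tag{2}$$

**Proof.** We may assume that $L(p)\cap L(q)\ne\emptyset$. If the longest constant prefix of $q$ is longer than $v_0$, then the letter $q[|v_0|+1]$ catches $w_1$ whenever $p(\mathbf w)\in L(q)$, and we are done. Suffixes are treated likewise. In the remaining case, we cancel the constant prefix and suffix of $q$ from both patterns. This is harmless, since lengthening a context preserves catching. So assume that $q$ begins and ends with a variable.

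Split $q$ into *items* $1,\dots,N$, namely its variables and its maximal constant factors. A *placement* puts items into a pattern disjointly and in order. A variable occupies any one position, and a constant item occupies an occurrence of itself. A pattern is an instance of $q$ exactly when all $N$ items can be placed in it, because every gap is next to a variable item that can absorb it.

Let $e_j$ be the least end position of a placement of items $1,\dots,j$ in $p$. Put $e_0=0$, and $e_j=\infty$ if there is no such placement. Then $e_N=\infty$.

Let $h_i$ be the position of $x_i$, and take the $j$ with $e_{j-1}\le h_i<e_j$. Let $f_i$ be item $j$ if that item is constant, and $\varepsilon$ otherwise. In the second case $e_{j-1}=h_i$, since otherwise item $j$ could be placed at $h_i$. Then item $j-1$ occupies $x_i$ and is also a variable. So the second case does not occur when $q$ is NAV.

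Now take a placement of all items in $p(\mathbf w)$, with end positions $E_1,\dots,E_N$, and put $E_0=0$. Let $\pi$ send each position of $p(\mathbf w)$ to the position of $p$ from which it comes, with $\pi(0)=0$. Let $j$ be least with $\pi(E_j)<e_j$. Then $\pi(E_{j-1})\ge e_{j-1}$, so $\pi$ maps the positions of item $j$ into $[e_{j-1},e_j)$.

- Suppose that item $j$ is constant. If it met no $w_i$, its image would be an occurrence in $p$ strictly to the right of $e_{j-1}$ and ending before $e_j$. This is impossible. Let $w_i$ be the last substituted string that it meets. Then $e_{j-1}\le h_i<e_j$, so the item is $f_i$, and it catches $w_i$ in the context (2).
- Suppose that item $j$ is a variable. By the minimality of $e_j$, we have $\pi(E_{j-1})=\pi(E_j)=e_{j-1}$. Two positions have the same image, so $e_{j-1}=h_i$ and $|w_i|\ge2$ for some $i$. Then $f_i=\varepsilon$ catches $w_i$. □

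Conversely, for a suitable $p$ the guards can be chosen independently. In the construction, one caught string lets every later block of $q$ slide one period to the left. Miklau and Suciu [11] use sliding to express a disjunction in a similar spirit, for tree queries.

**Lemma 5:** For every context $(u,v)$ and every finite set $F$ of guards, there is $V\in\Sigma^+$ with the following property. Let $p=Vx_1V\cdots x_mV$ and $f_1,\dots,f_m\in F$. Then there is a regular pattern $q$, which is NAV if all $f_i$ are non-empty, such that:

- (i) $p\not\preceq q$;
- (ii) $p(\mathbf w)\in L(q)$ whenever some $f_j$ catches $w_j$ in the context $(u,v)$.

**Proof.** Choose a primitive string $B$ that begins with $v$, ends with $u$, and contains every member of $F$. (A string is primitive if it is not a proper power. Inserting a factor $a^Mb$ with $a\ne b$ and $M$ large ensures this.) Put $n=|B|$ and $V=B^4$.

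Let $\ell_i=|f_i|$, and let $e_i$ be the length of the shortest prefix of $V$ that ends with $f_i$. Thus $\ell_i\le e_i\le n$. Define
$$H_0=V[1..4n-\ell_1],\qquad H_m=V[e_m+1..4n],$$
$$H_i=V[n+e_i+1..4n-\ell_{i+1}]\qquad(0<i<m),$$
and, with distinct variables $y_i,y_i'$,
$$q=H_0\,y_1f_1y_1'\,H_1\cdots y_mf_my_m'\,H_m.$$
For $0<i<m$ we have $|H_i|\ge n$. Since $B$ is primitive, every occurrence of $H_i$ in $V$ then starts at a position congruent to $e_i+1$ modulo $n$. Number the copies of $V$ in $p$ from $0$ to $m$.

(i) Suppose that $p\preceq q$. We show by induction that $H_{i-1}$ ends no earlier than position $4n-\ell_i$ of copy $i-1$. This holds for $i=1$. Assume it for $i$.

If $f_i\neq\varepsilon$, then fewer than $\ell_i$ letters of copy $i-1$ remain after $y_i$. So $f_i$ ends no earlier than position $e_i$ of copy $i$. If $f_i=\varepsilon$, then $y_i$ ends no earlier than $x_i$. In both cases, $H_i$ starts strictly after position $e_i+1$ of copy $i$.

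For $i<m$, it therefore starts no earlier than position $n+e_i+1$, which proves the induction step. For $i=m$, there is no room for it. This is a contradiction.

(ii) Put $H_i$ in copy $i$ of $p(\mathbf w)$. Start $H_0$ at position $1$. Start $H_i$ at $n+e_i+1$ if $0<i<j$, and at $e_i+1$ if $i\ge j$. We check that the gap between $H_{i-1}$ and $H_i$ belongs to $L(y_if_iy_i')$. Write $\mathrm{suf}(\ell)$ for the suffix of $V$ of length $\ell$.

- For $i<j$, the gap is $\mathrm{suf}(\ell_i)\,w_i\,V[1..n+e_i]$. Use the occurrence of $f_i$ that ends at position $e_i$ of $V$.
- For $i=j$, the gap is $\mathrm{suf}(\ell_j)\,w_j\,V[1..e_j]$. If $f_j\ne\varepsilon$, the catching occurrence extends at most $\ell_j-1$ letters beyond $w_j$ on either side, so a letter remains on each side. If $f_j=\varepsilon$, the gap is $w_j$ and $|w_j|\ge2$.
- For $i>j$, the gap is $\mathrm{suf}(n+\ell_i)\,w_i\,V[1..e_i]$. If $f_i\neq\varepsilon$, use an occurrence in the last $B$ before $w_i$. If $f_i=\varepsilon$, it suffices that the gap has length at least two. □

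**Theorem 1:** The class $\mathcal Q$ has growth rate $\rho$ if the following two conditions hold.

- (A) For every context $(u,v)$, there is a weighting $\mu$ of the non-empty strings of length at most $|v|+3$, with total $\rho$, such that the strings escaping any given admissible tuple have weight at least $1$.
- (B) For some context, there is a weighting $\nu$ of the admissible tuples, with total $\rho$, such that the tuples escaped by any given $w\in\Sigma^+$ have weight at most $1$.

**Proof.** We first prove (U). Draw $w_1,\dots,w_m$ in this order, drawing $w_i$ from $\mu/\rho$ for the context (2). Let $Q\in\mathcal Q$ satisfy $p\not\preceq q$ for all $q\in Q$. Lemma 4 gives an admissible tuple for each variable, padded with letters if $\sharp Q<k$. Conditionally on the earlier choices, $w_i$ escapes its tuple with probability at least $1/\rho$. Hence
$$\Pr[p(\mathbf w)\notin L(Q)]\ge\rho^{-m}.\tag{3}$$
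In particular, (3) holds whenever $L(p)\not\subseteq L(Q)$.

Every sampled string has length at most $3|p|$, so longer members of $Q$ can be ignored. Up to renaming variables, at most $(s+1)^{4k|p|}$ sets remain. Take $N=\lceil4k|p|\ln(s+1)\rho^m\rceil$ independent samples. The probability that they do not form a characteristic set is at most
$$(s+1)^{4k|p|}(1-\rho^{-m})^N<1.$$

We now prove (L). Apply Lemma 5 to the context in (B) and the guards in the support of $\nu$. Let $p=Vx_1V\cdots x_mV$. For each $i$ independently, draw $(f_i^1,\dots,f_i^k)$ from $\nu/\rho$. Let $q^h$ be the pattern given by Lemma 5 for $f_1^h,\dots,f_m^h$, and put $Q=\{q^1,\dots,q^k\}\in\mathcal Q$.

By Lemma 5(i) and (3), we always have $L(p)\not\subseteq L(Q)$. By Lemma 5(ii), a fixed string $p(\mathbf w)$ lies outside $L(Q)$ only if every $w_i$ escapes its tuple. This has probability at most $\rho^{-m}$. A characteristic set $S$ contains a string outside $L(Q)$ for every outcome. Hence $\sharp S\cdot\rho^{-m}\ge1$. □

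## 4. Growth Rate for Sets of Regular Patterns

In this section $s\ge\max\{2k-1,k+2\}$. Put
$$r=s-2k+2,\qquad\gamma=\frac{s(s-1)}{t^2-t+k}.$$
If $s\ge2k$, let $\rho_{\rm RP}=(s+2\gamma)/r$. If $s=2k-1$, then $s=2t+1$, and we let
$$\delta=\frac1{s-3},\qquad\rho_{\rm RP}=s+\frac{s(s-1)+\delta}{t^2}.$$

**Lemma 6:** Condition (A) holds for $\mathcal{RP}^k$ with $\rho=\rho_{\rm RP}$.

**Proof.** Give each letter weight $1/r$. The empty guard catches no letter, and by Lemmas 1 and 2 any other guard catches at most two. So if the tuple contains $\varepsilon$, at least $r$ letters escape, which suffices.

For the other tuples, we use $\alpha,\beta,d_c,R,C$ from Lemma 3. We distribute the remaining weight in three cases. Weights given to coinciding strings are added.

*Case 1: $s\ge2k$ and $(k,s)\ne(1,3)$.* Here $t^2-t+k\ge4$. Give weight
$$\omega=\frac{2}{r(t^2-t+k)}\le\frac1{2r}$$
to every string $ab\neq\alpha\beta$ with $a\ne b$, and to one of the strings $d_c$. The total is $(s+2\gamma)/r$.

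Let $j$ letters lie outside $R\cup C$. Then $\sharp(R\cap C)=r-2+j=t-k+j$, so $R\times C$ has $t^2-t+k-j$ pairs of distinct letters. The weighted strings of these types all escape, except possibly $d_c$ when $j\ge1$. The escaping weight is therefore at least
$$\frac{r-2+j}{r}+\omega(t^2-t+k-2j)=1+j\left(\frac1r-2\omega\right)\ge1.$$

*Case 2: $(k,s)=(1,3)$.* Write $\Sigma=\{\alpha,\beta,c\}$. Give weight $1/3$ to each of $\beta\alpha$ and $d_c$, and weight $1/6$ to each of $\alpha c,\beta c,c\alpha,c\beta$. The total is $7/3=\rho_{\rm RP}$.

If $c\in R\cup C$, the four weighted strings with types in $R\times C$ escape. Two of them have weight $1/3$ and two have weight $1/6$. Otherwise $\alpha$, $\beta$ and $\beta\alpha$ escape.

*Case 3: $s=2k-1$.* Here $r=1$. Give weight $1/t^2$ to every $ab\neq\alpha\beta$ with $a\ne b$, and weight $\delta/t^2$ to each of the $s-2$ strings $d_c$. Since $(s-2)\delta=1+\delta$, the total is $\rho_{\rm RP}$.

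If $R\cap C\ne\emptyset$, a letter escapes. Otherwise exactly one letter lies outside $R\cup C$. If $(\alpha,\beta)\in R\times C$, then $d_c$ escapes for at least $s-3$ values of $c$. So each of the $t^2$ types in $R\times C$ contributes at least $1/t^2$. □

**Lemma 7:** Condition (B) holds for $\mathcal{RP}^k$ with $\rho=\rho_{\rm RP}$.

**Proof.** We use the context of Example 1. For an $r$-subset $T$ of $\Sigma$, split the other $2k-2$ letters into pairs. Let $G(T)$ consist of $\varepsilon$ and the bridges of these pairs. Only the letters of $T$ can escape $G(T)$.

*Case 1: $s\ge2k$.* Spread weight $\gamma$ uniformly over the $G(R,C)$ with $R\cup C=\Sigma$. For these, $\sharp(R\cap C)=r-2=t-k$. Spread weight $(s-(r-2)\gamma)/r$ uniformly over the $G(T)$. This number is non-negative because $(t-k)(s-1)=t^2-t+k-k^2$. The total is $(s+2\gamma)/r$.

By (G1), a string with distinct first and last letters escapes weight at most
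$$\gamma\,\frac{t^2-t+k}{s(s-1)}=1.$$
Any other string escapes weight at most
$$\gamma\,\frac{r-2}{s}+\frac{s-(r-2)\gamma}{r}\cdot\frac rs=1.$$

*Case 2: $s=2k-1$.* Give each $G(\{a\})$ weight $1$. We also weight the tuples $G(R,C)$ with $R\cap C=\emptyset$. Let $O=\Sigma\setminus(R\cup C)$, which has one element, and put $h=(3t-1)/(4t^2)$. For each location of $\alpha,\beta$ below, spread the stated weight uniformly over the pairs $(R,C)$ with that location.

| Sets containing $\alpha$ and $\beta$, respectively | Weight of each location |
|---|---|
| $R,C$ | $1+\delta$ |
| $C,R$ | $1$ |
| $R,R$ or $C,C$ | $1-\frac1{2t}-h$ |
| $R,O$ or $O,C$ | $h$ |
| $C,O$ or $O,R$ | $\frac1{2t}+h$ |

These weights are non-negative since $t\ge2$. Let $\nu'$ denote this part of the weighting. Using $\delta=1/(2t-2)$, its total is
$$4+\delta+2h=\frac{s(s-1)+\delta}{t^2},$$
as required. Moreover,
$$\nu'(\alpha\in R)=\nu'(\beta\in C)=2+\delta/t,\qquad\nu'(\beta\in R)=\nu'(\alpha\in C)=2.$$

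Put $M_{ab}=\nu'(a\in R,\ b\in C)$. This matrix has zero diagonal, $M_{\alpha\beta}=1+\delta$ and $M_{\beta\alpha}=1$. Row $a$ sums to $t\,\nu'(a\in R)$, and column $b$ sums to $t\,\nu'(b\in C)$. By symmetry among the letters other than $\alpha,\beta$, the other off-diagonal entries in the rows and columns of $\alpha$ and $\beta$ equal $(2t-1)/(s-2)=1$. All entries together sum to $s(s-1)+\delta$, so the remaining off-diagonal entries also equal $1$.

Thus a string whose type is not $(\alpha,\beta)$ escapes weight at most $1$. Let $w$ have type $(\alpha,\beta)$. If $w\in\{\alpha,\beta\}^+$, it contains $\alpha\beta$, and by (G1) and (G3) it escapes nothing. Otherwise $w$ contains a third letter, which by (G2) must not lie in $O$. So $w$ escapes weight at most $(1+\delta)(s-3)/(s-2)=1$. □

Theorem 1 and Lemmas 6 and 7 give the first two rows of Table 1.

**Theorem 2:** If $s\ge\max\{2k-1,k+2\}$, then $\mathcal{RP}^k$ has growth rate $\rho_{\rm RP}$.

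The string $V$ that attains the exact rate is long, although independent of $m$. Short constants already force exponential size.

**Example 2:** Let $\Sigma=\{a,b,c\}$ and $k=1$. In Lemma 5, take $u=v=\varepsilon$, $F=\Sigma$ and $B=abc$. Any string escapes a uniformly random letter with probability at most $2/3$. By the proof of (L), every characteristic set of $(abc)^4x_1(abc)^4\cdots x_m(abc)^4$ has at least $(3/2)^m$ strings.

## 5. Growth Rate without Adjacent Variables

In this section $s\ge k+2$. Put
$$\eta=\min\left\{\frac{k}{t-1},\ \frac{k^2}{t^2-1}\right\},\qquad\rho_{\rm NAV}=\frac{s^2+\eta}{t^2}.$$

**Lemma 8:** Condition (A) holds for $\mathit{NAV}\mathcal{RP}^k$ with $\rho=\rho_{\rm NAV}$, using only strings of length two.

**Proof.** Take $\alpha,\beta$ from Lemma 3. Write $[\,\cdot\,]$ for the indicator of a condition, and put $\varphi_c(a)=1/t-[a=c]$. The sum of $\varphi_c$ over a $t$-subset $R$ is $[c\notin R]$, and its sum over $\Sigma$ is $k/t$. Define
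$$\mu_1(ab)=\frac1{t^2}+\frac{[a=\alpha]\,\varphi_\alpha(b)}{t(t-1)},\qquad
\mu_2(ab)=\frac1{t^2}+\frac{\varphi_\beta(a)\,\varphi_\alpha(b)}{t^2-1}.$$
Both are non-negative, since $\varphi_c$ takes only the values $1/t$ and $-(t-1)/t$. Their totals are
$$\frac1{t^2}\left(s^2+\frac{k}{t-1}\right)\quad\text{and}\quad\frac1{t^2}\left(s^2+\frac{k^2}{t^2-1}\right).$$

We have $\mu_1(\alpha\beta)=1/(t(t-1))$ and $\mu_2(\alpha\beta)=1/(t^2-1)$. For $t$-subsets $R,C$, the set $RC=\{ab\mid a\in R,\ b\in C\}$ therefore has weights
$$\mu_1(RC)=1+[\alpha\in R,\ \alpha\notin C]\,\mu_1(\alpha\beta),$$
$$\mu_2(RC)=1+[\beta\notin R,\ \alpha\notin C]\,\mu_2(\alpha\beta).$$

For the sets $R,C$ of Lemma 3, the only member of $RC$ that can be caught is $\alpha\beta$. When this happens, both indicators equal $1$. So under either weighting, the escaping strings have weight at least $1$. Take the weighting with the smaller total. □

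**Lemma 9:** Condition (B) holds for $\mathit{NAV}\mathcal{RP}^k$ with $\rho=\rho_{\rm NAV}$.

**Proof.** We weight the tuples $G(R,C)$ of Example 1. Let $D$ be the image of $C$ under the transposition of $\alpha$ and $\beta$, and index the tuples by $(R,D)$. Put $\Sigma'=\Sigma\setminus\{\alpha\}$.

*Claim 1.* It suffices to find a weighting $\nu$ of total $\rho_{\rm NAV}$ such that
$$\nu(a\in R,\ b\in D)=1\qquad\text{for }(a,b)\ne(\alpha,\alpha),\tag{4}$$
$$\nu(\alpha\in R\cap D,\ c\in R\cup D)=1\qquad\text{for }c\in\Sigma'.\tag{5}$$

*Proof of Claim 1.* Strings whose type is not $(\alpha,\beta)$ are handled by (G1) and (4). A string $w$ of type $(\alpha,\beta)$ can escape only if $\alpha\in R\cap D$. If $w$ contains a third letter $c$, then (G2) also requires $c\in R\cup D$. Otherwise $w$ contains $\alpha\beta$, and (G3) requires $\beta\in R$ or $\alpha\in C$, that is, $\beta\in R\cup D$. In both cases (5) applies. (*End of Proof of Claim 1*)

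We take $\nu$ to be invariant under permutations of $\Sigma'$ and under exchanging $R$ and $D$. Divide the pairs $(R,D)$ into four kinds, with the following weights.

| Kind | Weight |
|---|---|
| $\alpha\in R\cap D$ | $1+\eta$ |
| $\alpha\in R\setminus D$ | $(k-\eta(t-1))/t$ |
| $\alpha\in D\setminus R$ | $(k-\eta(t-1))/t$ |
| $\alpha\notin R\cup D$ | $(k^2+\eta(t-1)^2)/t^2$ |

These weights are non-negative and sum to $\rho_{\rm NAV}$. Within each kind, it remains to choose the distribution of $Z=\sharp(\Sigma'\setminus(R\cup D))$.

*Claim 2.* The choice can be made so that, for every $c\in\Sigma'$,
$$\nu(\alpha\in R\cap D,\ c\notin R\cup D)=\eta,\qquad\nu(c\notin R\cup D)=\frac{k^2+\eta}{t^2}.\tag{6}$$

*Proof of Claim 2.* By symmetry, a kind of weight $W$ on which $Z$ has mean $\bar Z$ contributes $W\bar Z/(s-1)$ to the event $c\notin R\cup D$.

Suppose that $k\ge t+1$. Then $\eta=k/(t-1)$, and the two middle kinds have weight zero. The first kind has weight $(s-1)/(t-1)$. There we take $R=D$, so that $Z=k$ and the contribution is $\eta$. The last kind has weight $k(s-1)/t^2$. There we take $R\cap D=\emptyset$, so that $Z=k-t-1\ge0$. Its contribution is
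$$\frac{k(k-t-1)}{t^2}=\frac{k^2+\eta}{t^2}-\eta.$$

Suppose that $k\le t$. Then $\eta=k^2/(t^2-1)=(k^2+\eta)/t^2$. In the last three kinds we take $Z=0$, which is possible because $t\le\sharp\Sigma'\le2t-1$. In the first kind, $Z$ can be any integer from $\max\{0,k-t+1\}$ to $k$. We need its mean to be
$$\bar Z=\frac{\eta(s-1)}{1+\eta}=\frac{k^2(k+t-1)}{k^2+t^2-1}.$$
We have $0<\bar Z\le k$, because $k(t-1)\le t^2-1$. If $k=t$, then $\bar Z=t^2(2t-1)/(2t^2-1)\ge1$. So a mixture of possible values has the required mean. (*End of Proof of Claim 2*)

The first equation of (6) gives (5). For (4), put $M_{ab}=\nu(a\in R,\ b\in D)$. This matrix is symmetric, and row $a$ sums to $t\,\nu(a\in R)$.

The table gives $\nu(\alpha\in R)=(s+\eta)/t$. Since $\sum_a\nu(a\in R)=t\rho_{\rm NAV}$, we obtain $\nu(c\in R)=s/t$ for $c\in\Sigma'$. By inclusion–exclusion and (6),
$$M_{cc}=\frac{2s}{t}-\frac{s^2+\eta}{t^2}+\frac{k^2+\eta}{t^2}=1.$$
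Row $\alpha$ sums to $s+\eta$ and $M_{\alpha\alpha}=1+\eta$, so $M_{\alpha c}=M_{c\alpha}=1$. Row $c$ sums to $s$, so its other $s-2$ entries, which are equal, are also $1$. This proves (4). □

Theorem 1 and Lemmas 8 and 9 give the last row of Table 1.

**Theorem 3:** If $s\ge k+2$, then $\mathit{NAV}\mathcal{RP}^k$ has growth rate $\rho_{\rm NAV}$. The characteristic set in (U) can be chosen inside $S_2(p)$.

Thus substituting longer strings does not improve the rate for NAV patterns. For a single random test string, the proof of Theorem 1 gives an exact answer with no linear factor.

**Corollary 1:** Let $\mathcal Q$, $s$ and $\rho$ be as in a row of Table 1, and let $p$ be a regular pattern with $m\ge1$ variables. Some probability distribution on $L(p)$ gives probability at least $\rho^{-m}$ to every non-empty set $L(p)\setminus L(Q)$ with $Q\in\mathcal Q$. For the patterns constructed in the proof of (L), no distribution achieves a larger bound.

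**Proof.** The first statement is (3). For the second, consider the random $Q$ in the proof of (L). Under any distribution on $L(p)$, the expected probability of $L(p)\setminus L(Q)$ is at most $\rho^{-m}$. □

## 6. Conclusion

We determined the worst-case size of a smallest characteristic set, up to a factor linear in the pattern length, for $\mathcal{RP}^k$ and $\mathit{NAV}\mathcal{RP}^k$ over all the alphabets in Table 1. The rate always exceeds $1$, although it tends to $1$ for fixed $k$ as the alphabet grows. So compactness lets us decide containment by pattern matching when $Q$ is given, but it does not let us certify containment by polynomially many positive examples.

Three questions are not settled here:

- whether the linear factor in (U) is necessary;
- whether the random construction can be replaced by an explicit one of the same size;
- what the growth rates are below the compactness thresholds.
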